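# Checking a Single-Index Model with R Stages of Sampling: The Minimax Rate up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider lack-of-fit testing when covariates are known for $N$ units and only $n$ responses can be measured, in $R$ successive stages. The null hypothesis is a single-index model with unknown index and unknown link. The covariates have a density bounded below on a ball of fixed dimension $p\ge2$, the errors have bounded variance, the regression function lies in a known Hölder class of order $s>0$, and $N\ge n^{1+p/(2s)}$. We construct a test that detects every $L_2$ departure of order $n^{-2Rs/(4Rs+1)}$, up to a logarithmic factor, with no identification condition. For Gaussian errors, we show that no $R$-stage procedure improves this rate by more than a logarithmic factor. When $s\ge1$ and a root-$n$ pilot estimator exists, two stages attain $n^{-1/2}\log^2n$. The last result also covers multi-index, partially linear, additive and varying-coefficient models.

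**Key words and phrases:** Adaptive sampling, lack-of-fit test, measurement constraint, minimax separation rate, single-index model.

## 1. Introduction

In many large studies the covariates are cheap and the response is expensive. An analyst who wishes to check a regression model must then decide which responses to measure, and how often to stop and revise that choice. We determine what each revision is worth for the single-index model.

Most of the literature takes the sample as given. Zheng (1996) and Fan and Li (1996) developed kernel tests for parametric and semiparametric models. For a parametric null and Hölder smoothness $s>p/4$, the minimax rate is $n^{-2s/(4s+p)}$ (Guerre and Lavergne (2002)). The single-index checks of Stute and Zhu (2005) have power against root-$n$ departures in fixed directions, which does not give uniform power over a Hölder class. More recently, Sang, Lin and Zhu (2026) used unlabeled covariates to regularize a parametric specification test, without selecting the responses. In et al. (2026) selected responses in order to fit a single-index model.

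Our starting point is the structure-adaptive-sampling (SAS) test of Han et al. (2023), for semiparametric models $G(x;\beta,g)$. A pilot sample determines a projection direction and a sampling density. A kernel statistic with bandwidth $h\to0$ is then computed from a second sample. Their main result, Theorem 3, gives its asymptotic behavior, with local power on the scale $(nh^{1/2})^{-1/2}$ against departures visible along the projection. When the link is estimated with bandwidth $b_0$, the proof of their Lemma A.3 uses
$$n^{-1/2}\{b_0^2+(nb_0/\log n)^{-1/2}\}=o(n^{-1}h^{-1/2}).$$
This makes the detection scale larger in order than $n^{-9/20}$.

Under the conditions given in the abstract and stated fully in Section 3, we improve this result in three ways. Put
$$\rho_{n,R}=n^{-2Rs/(4Rs+1)}.$$

1. For the single-index model, an $R$-stage test detects all departures of order $\rho_{n,R}$, up to logarithms. Both errors are controlled uniformly, even for nearly flat or rapidly oscillating links. With two stages and $s=2$, the rate $n^{-8/17}$ is already faster than $n^{-9/20}$.
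2. With Gaussian errors, this rate is optimal up to logarithms among all $R$-stage designs and tests. It is the classical univariate rate with $s$ replaced by $Rs$. To come within a power of $\log n$ of the root-$n$ rate, order $\log n/\log\log n$ stages are necessary and sufficient.
3. Suppose that $s\ge1$ and that, as in the analysis of SAS, the finite-dimensional parameter can be estimated at the root-$n$ rate under the null. Then two stages attain $n^{-1/2}\log^2n$ for the usual semiparametric models.

The closest work on chosen designs is in property testing. De, Mossel and Neeman (2019) test index structure of Boolean-valued functions from noiseless queries. They obtain dimension-free polynomial upper bounds, and a nonadaptive lower bound based on thin random strips. Our prior is a smooth Gaussian counterpart of their strips. Canonne and Gur (2018) showed, for other properties, that each round of adaptivity can add power. We know of no earlier determination of the trade-off between stages and separation rate for this model.

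Several of our tools are borrowed. The comb design is the baby-step giant-step pattern used to compare shifted strings (Batu et al. (2003); see also Andoni et al. (2013)). Lengthening comparisons along estimated level sets recalls Hristache, Juditsky and Spokoiny (2001). Our norm estimator is a multilevel Monte Carlo estimator (Giles (2008)), with an allocation in the spirit of Levin (1987). The two-stage test uses local reconstruction, as in Blum, Luby and Rubinfeld (1993).

Section 2 describes the procedures, Section 3 states their properties, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Problem formulation

Let $Y_i=m(X_i)+\varepsilon_i$ for $i=1,\dots,N$, where $X_i$ lies in the closed unit ball $\mathcal X\subset\mathbb R^p$ and $p\ge2$. An *$R$-stage test* sees all covariates and may randomize. At each of $R$ stages it selects a set of units, using the responses from earlier stages, and observes their responses. It measures at most $n$ units in total. The stage sizes may depend on earlier data.

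Let $s_0$ be the largest integer smaller than $s$. The class $\mathcal H$ consists of the functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,s_0$ are bounded by $L$, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $L$. Let $\mathcal S$ be the class of functions $g(\theta^\top x)$ with $|\theta|=1$ and $g$ measurable. Write $\|\cdot\|$ for the Lebesgue $L_2(\mathcal X)$ norm and $\operatorname{dist}$ for the associated distance. We test
$$H_0:m\in\mathcal H\cap\mathcal S\quad\text{versus}\quad H_1(\rho):m\in\mathcal H,\ \operatorname{dist}(m,\mathcal S)\ge\rho .$$
The *risk* of a test is the sum of its maximal type I and type II error probabilities. For a fixed $\alpha\in(0,1)$, let $\rho^*_{n,R}$ be the infimum of those $\rho$ at which some $R$-stage test has risk at most $\alpha$.

Constants $c,C$ and the meaning of "large $n$" may depend on $p,s,L,\alpha$ and the constants in the assumptions. They never depend on $m$, $N$ or $R$.

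### 2.2. Local fits and a multilevel estimator

Choose a precision $\tau=2^{-\ell}\in[n^{-1/2}\log n,1/2]$ and set $b=\tau^{1/s}$. Let $H$ be the smallest odd integer exceeding a sufficiently large constant times $\log n$.

Partition $\mathcal X$ into *cells* by a cubic grid of side $b$. For each cell, take a point $y$ in it and put $z=(1-b)y$. Then $z+b\mathcal X\subset\mathcal X$, and the cell lies within distance $(1+\sqrt p)b$ of $z$.

Let $\nu$ be the dimension of the space of polynomials of degree at most $s_0$. Fix disjoint balls $A_1,\dots,A_\nu\subset\mathcal X$ such that the interpolation matrix of any $\nu$ points, one from each ball, has a uniformly bounded inverse. Small balls around a unisolvent set have this property. A *replicate* for a cell consists of $\nu$ units, one with covariate in each set $z+bA_i$.

For each cell and each $l=1,\dots,\ell$, use the covariates alone to designate $H4^l$ disjoint replicates, in $H$ equal groups. Interpolate the responses of each replicate, and average the polynomials within each group. On the cell, define $\hat m_l$ as the pointwise median of the $H$ averages. If the pool cannot supply these replicates, we accept the null without sampling. The function $\hat m_l$ is defined everywhere, but we compute it on few cells, at a cost of $\nu H4^l$ responses per cell.

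Next, let $\xi$ be a random element that we can simulate. Suppose that a function $d(\xi)$ has approximations satisfying
$$d_0=0,\qquad |d_l-d|\le B2^{-l}\quad(0\le l\le\ell).\tag{2.1}$$
Put $u_l=(|d_l|-B2^{-l})_+$. For each $l\ge1$, average $u_l^2-u_{l-1}^2$ over $\ell4^{\ell-l}$ fresh draws of $\xi$, and let $S$ be the sum of these averages. The *multilevel estimate* of $(\mathbb Ed^2)^{1/2}$ is the median of $H$ independent copies of $S_+^{1/2}$.

If one evaluation of $d_l$ requires $\hat m_l$ on at most $M$ cells, the number of responses used is at most
$$C\sum_{l=1}^{\ell}H\ell4^{\ell-l}\cdot MH4^l\le CM\tau^{-2}\log^4n.\tag{2.2}$$

### 2.3. Comb sampling and the R-stage test

For $v\in\mathbb R^p$, let
$$D(v)=\int 1\{x,x+v\in\mathcal X\}\{m(x+v)-m(x)\}^2dx.$$
For coordinates $i\ne k$ and a slope $\lambda\in[-1,1]$, put $w_\lambda=e_k+\lambda e_i$ and
$$V_{ik}(r,\lambda)=\Big\{\int_0^rD(tw_\lambda)\frac{dt}{t}\Big\}^{1/2}.$$
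This measures the variation of $m$ along chords in direction $w_\lambda$, up to range $r$. Under $H_0$, it vanishes when $w_\lambda\perp\theta$. We search for such slopes with short chords, and lengthen the chords at every stage.

Let $K\ge2$ be an integer, $t_0=n^{-1/\min(s,1)}$ and $\Lambda=\log(1/t_0)$. A *comb* has a range $r\le2$, a center $\lambda_0\in[-1,1]$ and a spacing $\gamma\le K^{-2}$. A draw $\xi=(Z,T)$ consists of $Z$ uniform on $[-2,2]^p$ and an independent $T$ with density $1/(\Lambda t)$ on $[t_0r,r]$. Its $5K+1$ *teeth* are the points
$$Z+q_1\gamma Te_i\quad(0\le q_1<K),\qquad Z+Tw_{\lambda_0}+Kq_2\gamma Te_i\quad(|q_2|\le2K),$$
where $q_1,q_2$ are integers.

The comb *covers* a slope $\lambda$ if $r|\lambda-\lambda_0-q\gamma|\le b$ for some integer $q$ with $|q|\le2K^2$. In that case, fix such a $q$ and write $q=Kq_2-q_1$ with $q_2=\lceil q/K\rceil$. Put $x=Z+q_1\gamma Te_i$ and
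$$d=1\{x,x+Tw_\lambda\in\mathcal X\}\{m(x+Tw_\lambda)-m(x)\}.\tag{2.3}$$
For $l\ge1$, obtain $d_l$ by replacing $m$ with $\hat m_l$. Let $\hat V_{ik}(r,\lambda)$ be $(4^p\Lambda)^{1/2}$ times the multilevel estimate, with $B$ a sufficiently large constant.

The point $x$ is a tooth, and $x+Tw_\lambda$ is within $b$ of a tooth. We use the same draws for all covered slopes. Thus $O(K)$ cells per draw serve at least order $K^2$ slopes at once.

**Algorithm 1.** If $R>\log n$, replace $R$ by $\lfloor\log n\rfloor$. Take sufficiently large constants $C_0,C_1$. Let $\tau$ be the smallest integer power of two that is at least $(C_0R\log^5n/n)^{2Rs/(4Rs+1)}$, and put
$$K=\lceil b^{-1/(2R)}\rceil,\qquad r_j=2K^{2(j-R)},\qquad \delta=C_1\tau\sqrt{\log n}.$$
Run Steps 1 and 2 in parallel for all ordered pairs $i\ne k$.

*Step 1 (stage 1).* Use the comb with range $r_1$, center $0$ and spacing $K^{-2}$. It covers all of $[-1,1]$, because $r_1K^{-2}/2=K^{-2R}\le b$. The candidates are the multiples of $t_0$ in $[-1,1]$. Let $\hat\lambda_1$ minimize $\hat V_{ik}(r_1,\cdot)$ over them.

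*Step 2 (stages $j=2,\dots,R$).* For every integer $u$ with $0\le u\le1+\log_2(1/t_0)$, use the comb with range $r_j$, center $\hat\lambda_{j-1}$ and spacing $\gamma=2^{-u}K^{-2}$. Its candidates are the points $\hat\lambda_{j-1}+q\gamma\in[-1,1]$ with $|q|\le2K^2$. Let $\hat\lambda_j$ be the candidate with the smallest estimate over all these combs.

*Step 3 (decision).* Let $\hat V_{ik}$ be the smallest estimate at stage $R$. Reject $H_0$ if
$$\min_i\max_{k\ne i}\hat V_{ik}>(2R+2)\delta .$$

### 2.4. A two-stage test for regular semiparametric models

Now let $\mathcal M_\beta=\{G(\cdot;\beta,g):g\text{ measurable}\}$, and let the null model be $\mathcal M=\bigcup_\beta\mathcal M_\beta$. In many such models, the unknown functions can be read off from a few values of $m$. We express this through a known operator
$$(\mathcal T_\beta f)(x)=\Psi_\beta\{x,f(z_1),\dots,f(z_M)\},\qquad z_k=z_k(x,\beta)\in\mathcal X,\tag{2.4}$$
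where $M$ is fixed and all maps are measurable. The main examples follow, with $r=(1-x_1^2)^{1/2}$ and $0/0=0$.

| Model | $(\mathcal T_\beta f)(x)$ |
|---|---|
| Parametric, $G(x;\beta)$ bounded and uniformly Lipschitz in $\beta$ | $G(x;\beta)$ |
| Partially linear multi-index, $a^\top x+g(A^\top x)$, with $\beta=(a,A)$, $a$ bounded, $A^\top A=I$ | $a^\top(x-AA^\top x)+f(AA^\top x)$ |
| Additive, $\sum_kg_k(x_k)$ | $\sum_kf(x_ke_k)-(p-1)f(0)$ |
| Varying-coefficient, $g_1(x_1)+\sum_{k\ge2}g_k(x_1)x_k$ | $f(x_1e_1)+\sum_{k\ge2}(x_k/r)\{f(x_1e_1+re_k)-f(x_1e_1)\}$ |

**Algorithm 2.** In stage 1, compute a pilot estimate $\hat\beta$ in the parameter space from at most $n/2$ responses. In stage 2, let $\tau$ be the smallest integer power of two that is at least $C_0n^{-1/2}\log^2n$. Compute the multilevel estimate with $\xi$ uniform on $\mathcal X$ and
$$d=m-\mathcal T_{\hat\beta}m,\qquad d_l=\hat m_l-\mathcal T_{\hat\beta}\hat m_l\quad(l\ge1).$$
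Reject if it exceeds $(20B+1)\tau$. Here $B$ and $C_0$ are sufficiently large constants. Stage 1 is omitted if the model has no parameter $\beta$.

## 3. Theoretical Properties

**Assumption 1 (Covariates).** The pairs $(X_i,Y_i)$ are independent and identically distributed, and $X_i$ has a density at least $f_0>0$ on $\mathcal X$.

**Assumption 2 (Errors).** $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$. The numbers $s$, $L$ and $\sigma>0$ are known.

**Assumption 3 (Pool size).** $N\ge n^{1+p/(2s)}$.

Assumption 2 allows heteroscedastic and heavy-tailed errors. Nothing is assumed about the estimability of $\theta$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For all large $n$ and all $R\ge1$, Algorithm 1 is an $R$-stage test. Its error probabilities under $H_0$ and under $H_1(\rho)$ are at most $1/n$ whenever*
$$\rho\ge C\min(R,\log n)^{3/2}(\log n)^3\,\rho_{n,R}.$$

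**Theorem 2.** *Suppose the errors are independent $N(0,\sigma^2)$ variables, independent of the covariates. There is $c>0$ such that, for all large $n$, all $R\ge1$, every pool size and every covariate distribution on $\mathcal X$, each $R$-stage test has risk greater than $\alpha$ at $\rho=c\rho_{n,R}/\log n$.*

Since $\rho_{n,R}=n^{-1/2}n^{1/(8Rs+2)}$, the two theorems give the following.

**Corollary 1.** *Suppose Assumptions 1–3 hold, with errors as in Theorem 2. For large $n$, uniformly in $R$,*
$$c(\log n)^{-1}\rho_{n,R}\le\rho^*_{n,R}\le C(\log n)^{9/2}\rho_{n,R}.$$
*In particular, $\rho^*_{n,R_n}\le n^{-1/2}(\log n)^{O(1)}$ if and only if $\liminf_n R_n\log\log n/\log n>0$.*

We turn to Algorithm 2.

**Assumption 4 (Reconstruction).** In (2.4), $\Psi_\beta(x,0,\dots,0)$ is bounded and $\Psi_\beta$ is Lipschitz in its last $M$ arguments, uniformly in $(x,\beta)$. For all $f\in\mathcal H$ and all $\beta$, $\mathcal T_\beta f\in\mathcal M$. If $m\in\mathcal H\cap\mathcal M_\beta$, then $\|m-\mathcal T_{\beta'}m\|\le C|\beta'-\beta|$ for all $\beta'$.

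Every model in the table satisfies Assumption 4 when $s\ge1$. Indeed, substitution gives $\mathcal T_\beta m=m$ for $m\in\mathcal M_\beta$, and $\beta\mapsto\mathcal T_\beta m$ is Lipschitz when $m$ is Lipschitz.

**Theorem 3.** *Suppose Assumptions 1–4 hold. For large $n$, Algorithm 2 is a two-stage test with the following properties.*

*(i) If $m\in\mathcal H\cap\mathcal M_\beta$ and $\hat\beta-\beta=O_p(n^{-1/2})$, the rejection probability tends to zero. The convergence is uniform over any class on which the $O_p$ bound is uniform.*

*(ii) If $m\in\mathcal H$ and $\operatorname{dist}(m,\mathcal M)\ge Cn^{-1/2}\log^2n$, the rejection probability is at least $1-1/n$, however $\hat\beta$ behaves.*

The pilot stage cannot be dropped, even when the index is well identified.

**Proposition 1.** *Let $s\ge1$ and $R=1$. Theorem 2 remains true if $H_0$ is restricted to links with $g'\ge L/8$.*

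Suppose that $X$ is uniform on $\mathcal X$. For such links, $\mathbb E(XY)=\theta\,\mathbb E\{\omega g(\omega)\}$ with $\omega=\theta^\top X$, and $\mathbb E\{\omega g(\omega)\}\ge(L/8)\mathbb E\omega^2$. The normalized mean of $XY$ over a random pilot sample of size $\lfloor n/2\rfloor$ is therefore uniformly root-$n$ consistent. So on this submodel, with Gaussian errors and Assumption 3, the optimal rate is $n^{-2s/(4s+1)}$ for one stage and at most $n^{-1/2}$ for two, up to logarithms.

## 4. Concluding Remarks

For a well-identified single-index model, one pilot stage gives a nearly root-$n$ test. Over the whole model, every further stage improves the exponent, and no fixed number of stages reaches $1/2$.

These are statements about rates. Unlike SAS, our tests use conservative thresholds that depend on $s$, $L$ and $\sigma$, and they need a pool that grows quickly with $p$. The proof of Theorem 1 uses the geometry of the ball; ellipsoids follow by an affine change of variables. We have not determined the exact logarithmic factors, or the optimal $R$-stage rate for multi-index models without a pilot estimator.

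## Appendix

### A1. Useful lemmas

**Lemma A.1 (Local fits).** *Under Assumptions 1–3, for $m\in\mathcal H$ and large $n$, the following event has probability at least $1-1/(2n)$: the pool supplies all replicates, and $\sup_{\mathcal X}|\hat m_l-m|\le C2^{-l}$ for $1\le l\le\ell$.*

**Lemma A.2 (Multilevel estimate).** *Under (2.1), the multilevel estimate is within $20B\tau$ of $(\mathbb Ed^2)^{1/2}$ with probability at least $1-e^{-H/8}$.*

The next lemma takes the place of an identification condition.

**Lemma A.3 (Lengthening the chords).** *Let $m(x)=g(\theta^\top x)$ belong to $\mathcal H$, let $|\theta_i|=\max_j|\theta_j|$, and put $\lambda^*=-\theta_k/\theta_i$. Let $\lambda,\lambda'\in[-1,1]$ and $r,r'\in(0,2]$.*

*(i) $V_{ik}(r,\lambda)\le C|\lambda-\lambda^*|^{\min(s,1)}$.*

*(ii) If $r'\ge2r$ and $r'|\lambda'-\lambda^*|\le r|\lambda-\lambda^*|$, then $V_{ik}(r',\lambda')\le V_{ik}(r,\lambda)$.*

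The following inequality is related to the directional Whitney inequalities of Dai and Prymak (2022). We prove the form that we need.

**Lemma A.4 (Directional Poincaré inequality).** *For continuous $m$, any $i$, and any slopes $\lambda_k\in[-1,1]$,*
$$\operatorname{dist}^2(m,\mathcal S)\le C\sum_{k\ne i}V_{ik}^2(2,\lambda_k).$$

The last lemma compares two Gaussian priors when the design depends on the responses.

**Lemma A.5 (Gaussian comparison).** *Let $F_0,F_1$ be centered Gaussian processes on $\mathcal X$, each a finite linear combination of continuous functions with Gaussian coefficients. Let $\Delta$ be the covariance function of $F_1$ minus that of $F_0$. Suppose that $\Delta(x,x)=0$, that $|\Delta|\le1$, and that $\Delta$ is $n^A$-Lipschitz in each argument for a fixed $A>0$.*

*A deterministic rule selects at most $n$ points $x_i$ sequentially and observes $y_i=F(x_i)+\varepsilon_i$, with independent $N(0,1)$ errors. Let $\mathbb Q_0,\mathbb Q_1$ be the laws of the observations for $F=F_0,F_1$. Then, for $\eta\ge1/n$,*
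$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le C_{A,p}\,\eta\sqrt{\log n}+\mathbb Q_0\Big\{\sum_{i<j}\Delta^2(x_i,x_j)>\eta^2\Big\}.$$

### A2. Proofs of the lemmas

**Proof of Lemma A.1.** Each set $z+bA_i$ has expected count at least $cNb^p\ge cn$, and we need only $H\tau^{-2}=O(n/\log n)$ units in it. There are polynomially many such sets. By the Chernoff bound, the pool suffices with probability at least $1-1/(4n)$.

Condition on the covariates. Interpolation reproduces the Taylor polynomial of $m$ at $z$. Hence each group average has bias at most $Cb^s\le C2^{-l}$ throughout the cell. In the variable $(x-z)/b$, each coefficient of its noise part is an average of $4^l$ independent centered variables of bounded variance. By Chebyshev's inequality, the group average is uniformly within $C2^{-l}$ of $m$ on the cell with probability at least $3/4$.

By Hoeffding's inequality, a majority of the $H$ groups have this property with probability at least $1-e^{-H/8}$. Their pointwise median then has it too. A union bound over cells and levels completes the proof. □

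**Proof of Lemma A.2.** Write $\mu=(\mathbb Ed^2)^{1/2}$. By (2.1), $|d|-2B2^{-l}\le u_l\le|d|$. Hence $|u_l^2-u_{l-1}^2|\le8B2^{-l}|d|$. Since $\mathbb ES=\mathbb Eu_\ell^2$,
$$0\le\mu^2-\mathbb ES\le4B\tau\mu,\qquad \operatorname{var}(S)\le\sum_{l=1}^\ell\frac{64B^24^{-l}\mu^2}{\ell4^{\ell-l}}=64B^2\tau^2\mu^2 .$$
Thus $|S-\mu^2|\le20B\tau\mu$ with probability at least $3/4$. This implies $|S_+^{1/2}-\mu|\le20B\tau$, including when $\mu=0$. Hoeffding's inequality gives the claim for the median. □

**Proof of Lemma A.3.** We have $\theta^\top w_\lambda=\theta_i(\lambda-\lambda^*)$. The link $g(\omega)=m(\omega\theta)$ is Hölder of order $\min(s,1)$ on $[-1,1]$. These two facts give (i).

For (ii), write $v=o\theta+v_\perp$ with $v_\perp\perp\theta$. Slicing perpendicular to $\theta$ gives
$$D(v)=\int\{g(\omega+o)-g(\omega)\}^2A(\omega,o,|v_\perp|)\,d\omega ,$$
where the integral is over $|\omega|,|\omega+o|\le1$. Here $A$ is the volume of the intersection of two $(p-1)$-dimensional balls. Their radii are $(1-\omega^2)^{1/2}$ and $\{1-(\omega+o)^2\}^{1/2}$, and their centers are $|v_\perp|$ apart. This volume does not increase as the centers separate. Since also $D(-v)=D(v)$,
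$$|\theta^\top v'|=|\theta^\top v|\ \text{ and }\ |v'|\ge|v|\quad\Longrightarrow\quad D(v')\le D(v).\tag{A.1}$$

If $\lambda'=\lambda^*$, there is nothing to prove. Otherwise put $\chi=|\lambda'-\lambda^*|/|\lambda-\lambda^*|$, so that $0<\chi\le r/r'\le1/2$. Because $1\le|w_\lambda|,|w_{\lambda'}|\le\sqrt2$, (A.1) applies to $v'=tw_{\lambda'}$ and $v=\chi tw_\lambda$. Therefore
$$V_{ik}^2(r',\lambda')\le\int_0^{r'}D(\chi tw_\lambda)\frac{dt}t=V_{ik}^2(\chi r',\lambda)\le V_{ik}^2(r,\lambda).\qquad□$$

**Proof of Lemma A.4.** Put $q=p-1$. The vectors $e_k+\lambda_ke_i$, $k\ne i$, span a hyperplane $\theta^\perp$. Their Gram matrix is at least $I$, and their squared lengths are at most 2. Their normalizations $v_k$ thus have Gram matrix at least $I/2$. It follows that $\sum_k(v_k^\top x)^2\ge|x|^2/2$ on $\theta^\perp$.

For a ball $\mathbb B\subset\theta^\perp$ and a continuous $f$, define
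$$\mathcal E(f)=\sum_k\int_{\mathbb R}\int1\{x,x+tv_k\in\mathbb B\}\{f(x+tv_k)-f(x)\}^2dx\,\frac{dt}{|t|}.$$
We claim that
$$\inf_{a\in\mathbb R}\int_{\mathbb B}(f-a)^2\le C\mathcal E(f).\tag{A.2}$$
Both sides scale alike, so take $\mathbb B$ to be the unit ball. Only $|t|\le2$ contributes, and there $1/|t|\ge1/2$.

The parallelepiped $\{\sum_kt_kv_k:|t_k|\le1/q\}$ lies in $\mathbb B$ and contains $r_0\mathbb B$, where $r_0=1/(2q)$. Let $a$ be the mean of $f$ on it. The Efron–Stein inequality in the coordinates $t_k$ gives $\int_{r_0\mathbb B}(f-a)^2\le C\mathcal E(f)$.

Let $r\in[r_0,1]$ and $\chi=\{1-1/(4q)\}^{1/2}$. For $x\in r\mathbb B$, some $k$ satisfies $(v_k^\top x)^2\ge|x|^2/(2q)$. The line $x+\mathbb Rv_k$ then passes within $r\{1-1/(2q)\}^{1/2}$ of the origin. It therefore meets $\chi r\mathbb B$ in a segment of length at least $r/\sqrt q$. Average the inequality
$$\{f(x)-a\}^2\le2\{f(x)-f(y)\}^2+2\{f(y)-a\}^2$$
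over $y$ in this segment, bound the result by a sum over $k$, and integrate over $x$. This gives
$$\int_{r\mathbb B}(f-a)^2\le C\mathcal E(f)+C\int_{\chi r\mathbb B}(f-a)^2 .$$
A bounded number of iterations, starting from $r=1$, proves (A.2).

Apply (A.2) to $m$ on each slice $\{x\in\mathcal X:\theta^\top x=\omega\}$, and let $g(\omega)$ be the slice mean. Integrating over $\omega$ gives $\|m-g(\theta^\top\cdot)\|^2$ on the left. The integral of $\mathcal E$ equals $2\sum_kV_{ik}^2(2,\lambda_k)$, because $dt/|t|$ is scale invariant. □

**Proof of Lemma A.5.** If the rule stops early, pad it to $n$ observations at a dummy point where both processes vanish. Take $F_0,F_1$ independent and let $F_t=\sqrt{1-t}\,F_0+\sqrt t\,F_1$.

A vector $y\in\mathbb R^n$ determines $x_1,\dots,x_n$. The density of the observations under $F_t$ is
$$q_t(y)=\mathbb E\prod_i\varphi\{y_i-F_t(x_i)\},$$
where $\varphi$ is the standard normal density. With the points held fixed, this is a Gaussian density whose covariance matrix has $t$-derivative $\{\Delta(x_i,x_j)\}$. The identity of Plackett (1954) states that the derivative of a Gaussian density in an off-diagonal covariance equals the corresponding mixed second derivative in $y$. Since $\Delta(x,x)=0$,
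$$\partial_tq_t(y)=\mathbb E\Big\{W\prod_i\varphi(\varepsilon_i)\Big\},\qquad W=\sum_{i<j}\Delta(x_i,x_j)\varepsilon_i\varepsilon_j,\quad\varepsilon_i=y_i-F_t(x_i).$$
Let $E$ be the set of $y$ with $\sum_{i<j}\Delta^2(x_i,x_j)\le\eta^2$. Then
$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le\mathbb Q_0(E^c)+\int_E|q_1-q_0|\le\mathbb Q_0(E^c)+\int_0^1\mathbb E_t(1_E|W|)\,dt.\tag{A.3}$$
Here $\mathbb E_t$ refers to the joint law of $F_t$ and the observations. Under this law the $\varepsilon_i$ are independent standard normal variables, independent of $F_t$. The point $x_j$ is determined by $F_t,\varepsilon_1,\dots,\varepsilon_{j-1}$.

Put
$$S_j(x)=\sum_{i<j}\Delta(x_i,x)\varepsilon_i,\qquad \Omega_j(x)=\sum_{i<j}\Delta^2(x_i,x),\qquad I_j=1\Big\{\sum_{k\le j}\Omega_k(x_k)\le\eta^2\Big\}.$$
The indicators $I_j$ are predictable, and $W=\sum_jI_jS_j(x_j)\varepsilon_j$ on $E$. Hence
$$\{\mathbb E_t(1_E|W|)\}^2\le\mathbb E_t\sum_jI_jS_j^2(x_j).\tag{A.4}$$

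Because $x_j$ depends on earlier errors, we need a bound on $S_j(x)$ that is uniform in $x$. We use the method of mixtures (de la Peña, Klass and Lai (2004)). For fixed $x$, $j$ and $\zeta$, the variable $\exp\{\zeta S_j(x)-\zeta^2\Omega_j(x)/2\}$ has mean one. Integrate over $\zeta\sim N(0,n^4)$ and use $\Omega_j\le n$ to obtain
$$\mathbb E_t\exp\Big[\frac{S_j^2(x)}{2\{n^{-4}+\Omega_j(x)\}}\Big]\le(1+n^5)^{1/2}.$$
Let $\Gamma$ be the maximum of $S_j^2(x)/\{n^{-4}+\Omega_j(x)\}$ over $j\le n$ and over an $n^{-A-3}$-net of $\mathcal X$ of polynomial size. Jensen's inequality gives $\mathbb E_t\Gamma\le C\log n$.

Replacing $x_j$ by its nearest net point changes each $\Delta(x_i,x_j)$ by at most $n^{-3}$. Thus
$$S_j^2(x_j)\le2\Gamma\{2\Omega_j(x_j)+3n^{-4}\}+2n^{-6}\Big(\sum_i|\varepsilon_i|\Big)^2,$$
and this is trivial at the dummy point. Since $\sum_jI_j\Omega_j(x_j)\le\eta^2$, the right side of (A.4) is at most $C(\eta^2+n^{-3})\log n$. Substitute this into (A.3). □

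### A3. Proofs of the main results

**Proof of Theorem 1.** For $R'=\lfloor\log n\rfloor$ we have $\rho_{n,R'}\le Cn^{-1/2}$, while $\rho_{n,R}\ge n^{-1/2}$ for every $R$. So we may assume $R\le\log n$. For large $n$, $\tau$ lies in the range required in Section 2.2, and
$$\tau\le C(R\log^5n)^{1/2}\rho_{n,R},\qquad 2\le K\le2\tau^{-1/(2Rs)}.$$

*Budget.* The units needed at a stage are determined by the covariates, the previous slopes and fresh draws. Each stage uses $O(\log n)$ combs. By (2.2) with $M=O(K)$, the total number of responses is at most
$$CRK\tau^{-2}\log^5n\le2CR\,\tau^{-(4Rs+1)/(2Rs)}\log^5n\le2Cn/C_0.$$
Here $C$ does not depend on $C_0\ge1$, so the total is at most $n$ for large $C_0$.

*Accuracy.* Condition on all $N$ pairs $(X_i,Y_i)$, measured or not, and assume the event of Lemma A.1. The functions $\hat m_l$ are now fixed, and (2.1) holds for (2.3). In particular, reusing a response creates no dependence between stages beyond the choice of centers.

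Since $0\le q_1\gamma T\le2/K\le1$, the point $x$ in (2.3) has density $4^{-p}$ on $\mathcal X$, given $T$. Hence
$$4^p\Lambda\,\mathbb Ed^2=\int_{t_0r}^rD(tw_\lambda)\frac{dt}t .$$
By Hölder continuity, the omitted integral over $(0,t_0r)$ is at most $Ct_0^{2\min(s,1)}=Cn^{-2}$.

Apply Lemma A.2 conditionally on the earlier stages. There are polynomially many candidates in all, so a union bound applies. With overall probability at least $1-1/n$, every computed estimate satisfies
$$|\hat V_{ik}(r_j,\lambda)-V_{ik}(r_j,\lambda)|\le C\tau\sqrt{\log n}+C/n\le\delta.\tag{A.5}$$
We work on this event.

*The null.* Take $i$ as in Lemma A.3, fix $k\ne i$, and drop these subscripts. Note that $\lambda^*\in[-1,1]$. We show by induction that
$$V(r_j,\hat\lambda_j)\le(2j+1)\delta.\tag{A.6}$$
By (A.5), it is enough to find a candidate $\lambda$ at stage $j$ with $V(r_j,\lambda)\le(2j-1)\delta$.

By Lemma A.3(i), any slope within $t_0$ of $\lambda^*$ has $V\le C/n\le\delta$. Stage 1 has such a candidate. At stage $j\ge2$, put $\kappa=|\hat\lambda_{j-1}-\lambda^*|$. If $\kappa\le t_0$, the center is such a candidate.

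Otherwise, one of the integers $u$ in Step 2 satisfies $2^{-u}<\kappa\le2^{1-u}$. With $\gamma=2^{-u}K^{-2}$, move $\lfloor\kappa/\gamma\rfloor\le2K^2$ steps from the center toward $\lambda^*$. The resulting candidate $\lambda$ lies in $[-1,1]$ and satisfies $|\lambda-\lambda^*|<\gamma<\kappa K^{-2}$. Since $r_j=K^2r_{j-1}$, Lemma A.3(ii) gives
$$V(r_j,\lambda)\le V(r_{j-1},\hat\lambda_{j-1})\le(2j-1)\delta .$$
This proves (A.6). Thus $\hat V_{ik}\le(2R+2)\delta$ for all $k\ne i$, and the test accepts.

*The alternative.* Suppose the test accepts. Since $r_R=2$, there are an index $i$ and slopes $\lambda_k$ with $V_{ik}(2,\lambda_k)\le(2R+3)\delta$ for all $k\ne i$. Lemma A.4 gives
$$\operatorname{dist}(m,\mathcal S)\le CR\delta\le CR^{3/2}(\log n)^3\rho_{n,R}.$$
So the test rejects at every larger distance. □

**Proof of Theorem 2.** After rescaling, take $\sigma=1$. Put
$$J=\lceil n^{2R/(4Rs+1)}\rceil,\qquad Q=J^{1/R}.$$
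Then $n^{2/(4s+1)}\le J\le2n^{1/(2s)}$.

If $Q<2$, then $\rho_{n,R}\le2^{1/4}n^{-1/2}$. Compare $m=0$ with $m(x)=c'n^{-1/2}|x|^2$. The distance from $|x|^2$ to the functions of $\theta^\top x$ is positive and does not depend on $\theta$. For any design, the Kullback–Leibler divergence between the two data laws is at most $c'^2/2$. Pinsker's inequality proves the claim for small $c'$.

From now on let $Q\ge2$, so that $R\le C\log n$. For a small $c_1\in(0,1)$, set $a=c_1J^{-s}/\log n$. Then
$$a\ge\frac{c_12^{-s}\rho_{n,R}}{\log n},\qquad \frac{n^2a^4}{Q}\le\frac{c_1^4}{\log^4n}.\tag{A.7}$$

*Step 1: the priors.* Let
$$g(u)=aJ^{-1/2}\sum_{k=J+1}^{2J}(\xi_k\cos ku+\xi_k'\sin ku)$$
with independent standard normal coefficients, and let $\tilde g$ be an independent copy. The covariance of $g$ at lag $u$ is $a^2\psi(u)$, where $\psi(u)=J^{-1}\sum_{k=J+1}^{2J}\cos ku$.

Independently, let $U=(U_1,\dots,U_R)$ be uniform on $[-1/2,1/2]^R$. Put $\vartheta_j=\sum_{i\le j}Q^{1-i}U_i$, so that $\vartheta_0=0$ and $|\vartheta_j|\le1$. Define
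$$m_j(x)=g(x_1+\vartheta_jx_2)\quad(0\le j\le R),$$
$$m_{R+1}(x)=g(x_1+\vartheta_Rx_2)\cos x_2+\tilde g(x_1+\vartheta_Rx_2)\sin x_2 .$$
The null prior is the law of $m_R$, and the alternative prior is the law of $m_{R+1}$. Given $U$, the covariance of $m_j$ at lag $z$ is $a^2\psi(z_1+\vartheta_jz_2)$ for $j\le R$. That of $m_{R+1}$ is $a^2\psi(z_1+\vartheta_Rz_2)\cos z_2$.

The supremum of a trigonometric polynomial of degree $2J$ is at most twice its maximum modulus on $CJ$ equally spaced points. A Gaussian tail bound and Bernstein's inequality for derivatives therefore give, with probability $1-o(1)$,
$$\sup|g^{(k)}|+\sup|\tilde g^{(k)}|\le CaJ^k\sqrt{\log n}\qquad(0\le k\le s_0+1).\tag{A.8}$$
On this event, interpolation between orders $s_0$ and $s_0+1$ bounds the Hölder norms of $m_R$ and $m_{R+1}$ by $CaJ^s\sqrt{\log n}=o(1)$. So both functions lie in $\mathcal H$, and $m_R\in\mathcal S$.

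*Step 2: separation.* For $v$ in the plane spanned by $e_1,e_2$ with $|v|=1/2$, put
$$\Phi(v)=\Big[\int_{|x|\le1/2}\{m_{R+1}(x+v)-m_{R+1}(x)\}^2dx\Big]^{1/2}.$$
Every $\theta$ is orthogonal to one such $v$. Hence $2\operatorname{dist}(m_{R+1},\mathcal S)\ge\inf_v\Phi(v)$. Given $U$,
$$\mathbb E\Phi^2(v)=2a^2\operatorname{vol}(\mathcal X/2)\{1-\psi(v_1+\vartheta_Rv_2)\cos v_2\}\ge ca^2 .$$
To see the inequality, note that $0<\cos v_2\le\cos(1/8)$ if $|v_2|\ge1/8$. Otherwise $1/4\le|v_1+\vartheta_Rv_2|\le1$, and there $|\psi|\le1/\{J\sin(1/8)\}$.

By Parseval's identity in $x_1$, $\Phi(v)$ is a $CaJ^{-1/2}$-Lipschitz function of the Gaussian coefficients. Its variance is therefore at most $Ca^2/J$, so $\mathbb E\Phi(v)\ge c_2a$. Gaussian concentration gives $\Pr\{\Phi(v)<c_2a/2\}\le e^{-cJ}$.

Take a union bound over a net of the circle with mesh $1/(nJ)$. On (A.8), moving to the nearest net point changes $\Phi$ by $o(a)$. Thus
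$$\Pr\{\operatorname{dist}(m_{R+1},\mathcal S)\ge c_2a/8\}\to1,\tag{A.9}$$
uniformly in $R$.

*Step 3: one pair of design points.* For $1\le j\le R$, let $\Delta_j(z)$ be the covariance of $m_{j+1}$ minus that of $m_j$ at lag $z$, given $U$. We claim that, for fixed $|z|\le2$,
$$\mathbb E\{\Delta_j^2(z)\mid U_1,\dots,U_{j-1}\}\le2\pi a^4/Q.\tag{A.10}$$
If $z_2=0$, then $\Delta_j(z)=0$. Otherwise $z_1+\vartheta_jz_2$ is conditionally uniform on an interval of length $Q^{1-j}|z_2|<2\pi$. Orthogonality gives $\int_0^{2\pi}\psi^2=\pi/J$ and
$$\int_0^{2\pi}\{\psi(u+h)-\psi(u)\}^2du=\frac{4\pi}{J^2}\sum_{k=J+1}^{2J}\sin^2(kh/2)\le4\pi|h|.$$
For $j<R$, condition also on $U_{j+1}$ and take $h=Q^{-j}U_{j+1}z_2$. This gives (A.10). For $j=R$, use $J=Q^R$ to bound the expectation by
$$\frac{\pi a^4(1-\cos z_2)^2}{Q|z_2|}\le\frac{\pi a^4|z_2|^3}{4Q}\le\frac{2\pi a^4}{Q}.$$

*Step 4: induction over stages.* Fix an $R$-stage test. Let $\mathcal D_j$ consist of the covariates, the test's random seed, and the responses from its first $j$ stages. Let $\mathbb P_j$ denote the experiment with $m=m_j$. Let $\pi_j$ be the total variation distance between the laws of $(U,\mathcal D_j)$ under $\mathbb P_j$ and $\mathbb P_{j+1}$. Then $\pi_0=0$.

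Put $\eta=c_1(\log n)^{-3/2}$. Let $E_j$ be the event that the sum of $\Delta_j^2(X_i-X_{i'})$, over pairs of units selected in stages $1,\dots,j$, exceeds $\eta^2$. Apply Lemma A.5 to the first $j$ stages, conditionally on $U$, the covariates and the seed. Its conditions hold because $\Delta_j(0)=0$, $|\Delta_j|\le2a^2$, and $\Delta_j$ is $Ca^2J$-Lipschitz. We obtain
$$\pi_j\le C\eta\sqrt{\log n}+\mathbb P_j(E_j).$$

The units of stage $j$ are chosen before any of their responses are seen. Hence $E_j$ is determined by $(U,\mathcal D_{j-1})$, and
$$\mathbb P_j(E_j)\le\mathbb P_{j-1}(E_j)+\pi_{j-1}.$$
Under $\mathbb P_{j-1}$, the variables $U_j,\dots,U_R$ are independent of $(U_1,\dots,U_{j-1},\mathcal D_{j-1})$. Markov's inequality, (A.10) and (A.7) give
$$\mathbb P_{j-1}(E_j)\le\frac{Cn^2a^4}{Q\eta^2}\le\frac{Cc_1^2}{\log n}.$$
Therefore $\pi_j\le\pi_{j-1}+Cc_1/\log n$, and so $\pi_R\le Cc_1$.

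By Steps 1 and 2, the risk at $\rho=c_2a/8$ is at least
$$\mathbb P_R(\text{reject})+\mathbb P_{R+1}(\text{accept})-o(1)\ge1-Cc_1-o(1).$$
This exceeds $\alpha$ for small $c_1$ and large $n$. The first inequality in (A.7) completes the proof. □

**Proof of Theorem 3.** By (2.2), stage 2 uses at most $C\tau^{-2}\log^4n\le n/2$ responses when $C_0$ is large. Condition on all $N$ pairs and on $\hat\beta$. On the event of Lemma A.1, Assumption 4 gives (2.1) with a constant $B$. By Lemma A.2, with overall probability at least $1-1/n$, the statistic is within $20B\tau$ of
$$\mu=\operatorname{vol}(\mathcal X)^{-1/2}\|m-\mathcal T_{\hat\beta}m\|.$$
In case (i), $\mu\le C|\hat\beta-\beta|=o_p(\tau)$, so the test accepts with probability tending to one. In case (ii), $\mathcal T_{\hat\beta}m\in\mathcal M$ for every value of $\hat\beta$. Hence $\mu\ge c\operatorname{dist}(m,\mathcal M)>(40B+1)\tau$, and the test rejects. □

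**Proof of Proposition 1.** In the proof of Theorem 2 with $R=1$, we have $Q=J\ge2$. Add $(L/4)(x_1+\vartheta_1x_2)$ to both $m_1$ and $m_2$. On (A.8), both functions remain in $\mathcal H$. Since $s\ge1$, we have $\sup|g'|=o(1)$, so the new null link has derivative at least $L/8$.

In Step 2, the added term cannot decrease $\mathbb E\Phi^2(v)$, and the Lipschitz bound in the Gaussian coefficients is unchanged. The error from the net grows by $O\{1/(nJ)\}=o(a)$. Thus (A.9) still holds.

In Step 4, the added term is fixed given $U$ and can be subtracted from the responses, so Lemma A.5 still applies. The single-stage design is independent of $U$, so the bound on the probability of $E_1$ is unchanged. The conclusion follows as before. □

## References

Andoni, A., Hassanieh, H., Indyk, P. and Katabi, D. (2013). Shift finding in sub-linear time. *Proceedings of SODA*.

Batu, T., Ergün, F., Kilian, J., Magen, A., Raskhodnikova, S., Rubinfeld, R. and Sami, R. (2003). A sublinear algorithm for weakly approximating edit distance. *Proceedings of STOC*.

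Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* **47**.

Canonne, C. L. and Gur, T. (2018). An adaptivity hierarchy theorem for property testing. *Computational Complexity* **27**.

Dai, F. and Prymak, A. (2022). On directional Whitney inequality. *Canadian Journal of Mathematics* **74**.

De, A., Mossel, E. and Neeman, J. (2019). Is your function low-dimensional? *Proceedings of COLT*. arXiv:1806.10057.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* **32**.

Fan, Y. and Li, Q. (1996). Consistent model specification tests: Omitted variables and semiparametric functional forms. *Econometrica* **64**.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* **56**.

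Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18**.

Han, Y., Ma, P., Ren, H. and Wang, Z. (2023). Model checking in large-scale data set via structure-adaptive-sampling (with supplementary material). *Statistica Sinica* **33**, 303–329.

Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. *Annals of Statistics* **29**.

In, C. W., Li, Y., Tai, W. M. and Wu, X. (2026). Active regression for single-index models with unknown link functions. arXiv:2608.01287.

Levin, L. A. (1987). One way functions and pseudorandom generators. *Combinatorica* **7**.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**.

Sang, S., Lin, S.-B. and Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

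Stute, W. and Zhu, L.-X. (2005). Nonparametric checks for single-index models. *Annals of Statistics* **33**.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics* **75**.
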